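# Cap Discrepancy of well-spread point sets in conditionally optimal time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cap Discrepancy of $t$ points on $\mathbb S^2$ is a supremum over a three-parameter family, and the best published algorithm with additive error $\varepsilon$ takes time about $t+\varepsilon^{-3}$. We consider well-spread sets, which have $t^{o(1)}$ points in every cap of area $1/t$. For these sets, every $\varepsilon\ge t^{-3/4}$ and every fixed $\eta>0$, we give a randomized algorithm with running time $O((t+\varepsilon^{-2})t^{\eta})$. Their Discrepancy can therefore be found to any fixed relative error in time $O(t^{3/2+\eta})$, and in almost linear time when it is of order $t^{-1/2}$ or larger. For additive error $\varepsilon=t^{-\beta}$ with $1/2<\beta\le 3/4$, we show that the exponent $2$ cannot be lowered unless the randomized Strong Exponential Time Hypothesis fails. We also prove the North Pole conjecture of Bakhshizadeh, Kamalinejad and Latifi for all sufficiently large Polar Coordinates sets.

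## 1. Introduction

### 1.1 Uniform distribution on the Sphere

There are many ways to place points evenly on the Sphere, and for most of them the cap Discrepancy is known only within wide bounds. Comparing constructions therefore requires computing it. Good constructions have very small Discrepancy, so the computation must be very accurate. This paper determines the cost of that accuracy for well-spread sets, subject to a standard hypothesis of complexity theory.

### 1.2 Discrepancy

Let $\sigma$ be the normalized area on $\mathbb S^2$, and let $P$ be a set of $t$ points.

**Definition 1.** The Discrepancy of $P$ is
$$\operatorname{Dis}(P)=\sup_C\left|\frac{|P\cap C|}{t}-\sigma(C)\right|,$$
where $C$ runs over all caps. Restricting to caps with normal vector $v$ gives the directed Discrepancy $\operatorname{Dis}_v(P)$ of [BKL].

Beck [Be] proved that $\operatorname{Dis}(P)\ge ct^{-3/4}$ for every $P$, and this is sharp up to a factor $\sqrt{\log t}$.

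**Definition 2.** $P$ is *$\kappa$-spread at scale $a$* if every cap of area $a$ contains at most $\kappa at$ points. It is *$\kappa$-spread* if this holds for $a=1/t$.

A $\kappa$-spread set is $O(\kappa\max(1,1/(at)))$-spread at every scale $a$. Sets whose points are $ct^{-1/2}$ apart are $O(1)$-spread. Independent uniform samples and jittered samples are $O(\log t)$-spread with high probability.

Running times count operations on numbers with $O(\log(t/\varepsilon))$ bits.

### 1.3 Related works

The exact Discrepancy is attained among $O(t^3)$ candidate caps [DEM, HH]. Bakhshizadeh, Kamalinejad and Latifi [BKL] cover the sphere of normal vectors by small balls. Under an assumption on the gaps between projected points, which they support experimentally, they certify an upper bound with margin $\varepsilon$ in time $O(t\varepsilon^{-2})$.

Matheny and Phillips [MP] approximate the halfspace discrepancy of two-coloured sets in $\mathbb R^3$. After $\sigma$ is replaced by a sample, their method gives the cap Discrepancy of any set in time $O(t+\varepsilon^{-3}\log^4(1/\varepsilon))$. This is the best published bound we know. Conditional lower bounds for halfspace problems appear in [MP, MOP], and Fischer [Fi] derives geometric lower bounds from the detection of arithmetic progressions. We know of no earlier lower bound for the cap Discrepancy on $\mathbb S^2$.

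Our analysis uses the wave envelope estimate of Guth and Maldague [GM], which refines that of Guth, Wang and Zhang [GWZ], and the incidence theorem of Guth, Solomon and Wang [GSW]. The link between circles and the wave equation goes back to Wolff [Wo]; see [MO] for a recent use with well-spaced circles. The algorithm borrows angular recursion from fast Radon and butterfly transforms [Br, Yi], its finest level from curvelets [CD], and telescoping sampling from multilevel Monte Carlo [Gi].

Polar Coordinates were introduced in [KS]. In [BKL] it is conjectured that their largest directed Discrepancy occurs at the North Pole, and this is checked by computer up to $n=125$. Related sets built from parallels are studied in [Et, BMO].

### 1.4 Summary of our contribution

Theorem 1 approximates the Discrepancy of a $t^{o(1)}$-spread set within $\varepsilon\ge t^{-3/4}$ in randomized time $O((t+\varepsilon^{-2})t^\eta)$. Ignoring factors $t^\eta$, the comparison is as follows.

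| Error | [BKL], under its assumption | [MP], all sets | This paper, $t^{o(1)}$-spread sets |
|---|---|---|---|
| $\varepsilon$ | $t\varepsilon^{-2}$ | $t+\varepsilon^{-3}$ | $t+\varepsilon^{-2}$ |
| $t^{-1/2}$ | $t^2$ | $t^{3/2}$ | $t$ |
| $t^{-3/4}$ | $t^{5/2}$ | $t^{9/4}$ | $t^{3/2}$ |

The number of points in a cap, as a function of the cap, is essentially a sum of waves. The low frequencies can be tabulated in time $\varepsilon^{-2}$. We prove that each higher frequency matters on only about $\varepsilon^{-2}$ of the $\varepsilon^{-3}$ caps, and that these caps can be found without visiting the others.

Theorem 2 gives the matching lower bound for $(\log t)$-spread sets and $\varepsilon=t^{-\beta}$, $1/2<\beta\le3/4$. It assumes the randomized Strong Exponential Time Hypothesis (SETH). Theorem 3 proves the North Pole conjecture for all sufficiently large $n$, with arbitrary rotations of the orbits.

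### 1.5 Organization of the paper

Section 2 presents the algorithm and Section 3 the lower bound. Section 4 treats Polar Coordinates, and Section 5 lists what remains open.

## 2. The Sparse Wave Algorithm

### 2.1 Background

In this section $P$ is $\kappa$-spread at scale $\varepsilon^{4/3}$. Fix $0<\eta<1/200$, put $N=\varepsilon^{-2/3}$, and let $K$ be the least power of two with $K\ge\max(\kappa,N^\eta)$. We assume that $N$ is large in terms of $\eta$ and that $K\le N^{1/100}$. The other cases are handled in the proof of Theorem 1.

Implied constants may depend on $\eta$. We write $X\lessapprox Y$ if $X=O(K^CY)$ with an absolute exponent $C$. A quantity is *negligible* if it is $O(N^{-100})$. Put $e(z)=e^{2\pi iz}$.

**From caps to discs.** By taking complements, it suffices to consider caps no larger than a hemisphere. Each is mapped into $|y|<4$ by stereographic projection from one of the six points $\pm e_i$. We treat these six charts separately and shrink each by a factor $40$.

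In a chart, let $\mu$ give mass $1/t$ to each projected point in $[-\frac12,\frac12)^2$, and extend $\mu$ periodically. Every $w\times w'$ rectangle $R$ satisfies
$$\mu(R)=O\big(K(w+N^{-1})(w'+N^{-1})\big).\tag{1}$$

For $u=(x,r)$, let $\mathcal A(u)$ be the area of the cap corresponding to the disc $B(x,r)$. This function is algebraic and Lipschitz. Set
$$\Omega=\{|x_1|,|x_2|\le\tfrac18,\ N^{-7/8}\le r\le\tfrac18\}.$$

Let $\varphi\ge0$ be a radial Schwartz function of integral one with spectrum in the unit disc. Put $\Lambda=K^2/\varepsilon$ and $\varphi_\Lambda(y)=\Lambda^2\varphi(\Lambda y)$, and define $F(x,r)=(\mu*\varphi_\Lambda)(B(x,r))$. Up to negligible errors,
$$\mu(B(x,r-\varepsilon/K))\le F(x,r)\le\mu(B(x,r+\varepsilon/K)).\tag{2}$$

By (1), discs of radius below $2N^{-7/8}$ have Discrepancy $O(\varepsilon/K)$. Hence the largest value of $|F-\mathcal A|$ on $\Omega$, over the six charts, is $\operatorname{Dis}(P)+O(\varepsilon/K)$. By (2), a near-maximizer also yields a cap that nearly attains this value.

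**From discs to waves.** We have
$$F(x,r)=\sum_{\xi\in\mathbb Z^2}\hat\mu(\xi)\hat\varphi(\xi/\Lambda)\frac{rJ_1(2\pi r|\xi|)}{|\xi|}e(x\cdot\xi).$$
Split this sum smoothly into a part $F_0$ with $|\xi|\le N$ and shells $\lambda/2\le|\xi|\le\lambda$, where $\lambda=2^{i/2}N\le2\Lambda$ and $i\ge1$.

On the shells $r|\xi|\ge N^{1/8}/2$, so 1000 terms of Hankel's expansion of $J_1$ leave a negligible error. Up to this error, on $\Omega$,
$$F=F_0+\operatorname{Re}\sum_\lambda\sum_{0\le j<1000}c_j\,r^{1/2}(r\lambda)^{-j}f_{\lambda,j}.\tag{3}$$
The $c_j$ are constants, and each $f_{\lambda,j}$ is a *wave*
$$f(x,r)=\lambda^{-3/2}\sum_\xi\hat\mu(\xi)\,b(|\xi|/\lambda)\,e(x\cdot\xi+r|\xi|).\tag{4}$$
Here $b$ is supported in $[\frac12,1]$ and has uniformly bounded derivatives of each order.

**Arcs and lattices.** Fix a wave $f$. We measure arcs as fractions of the circle of directions. Cut this circle into $2^p\asymp\lambda^{1/2}$ equal arcs $\theta$, and take a smooth partition of unity $\chi_\theta$ supported on the doubled arcs. Define $f_\theta$ by inserting $\chi_\theta(\xi/|\xi|)$ in (4). For a dyadic arc $\tau$, put $f_\tau=\sum_{\theta\subset\tau}f_\theta$.

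If $\tau$ has length $\ell$ and midpoint $\omega$, its *coordinates* are
$$(x\cdot\omega+r,\ x\cdot\omega^\perp,\ r).$$
In these coordinates the frequencies of $f_\tau$ are $O(\lambda)$, $O(\lambda\ell)$ and $O(\lambda\ell^2)$. Let $\Gamma_\tau$ be the lattice with steps $m,m/\ell,m/\ell^2$, where $m\asymp(K\lambda)^{-1}$ is a power of two. For the whole circle we use the coordinates $(x,r)$.

This lattice oversamples $f_\tau$ by a factor of order $K$. Local interpolation of degree $\lceil200/\eta\rceil$ in each variable therefore has negligible error, which gives the following property.

**(I)** An array on $\Gamma_\tau$ that is within $h\ge N^{-10}$ of $f_\tau$ determines a piecewise polynomial within $C_1h$ of $f_\tau$. Each nonzero entry affects $O(1)$ lattice cells.

We need two known results.

**Theorem A** ([GSW, Theorem 1.1]). *Let $1\le W\le1/w$. Let $\mathbb T$ consist of $\asymp W^2$ tubes of width $w$ in $[0,1]^2$, with $O(1)$ tubes in each $W^{-1}\times1$ rectangle. If $k>\max(w^{1-\eta}|\mathbb T|,1)$, then only $O(w^{-\eta}|\mathbb T|^2k^{-3})$ of the $w$-balls centred on $w\mathbb Z^2$ meet $k$ or more tubes.*

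For the second result, let $g_\theta$ be Schwartz functions on $\mathbb R^3$. Suppose that the spectrum of $g_\theta$ is within distance $1$ of the part of the cone $\{(\xi,|\xi|):\lambda/2\le|\xi|\le\lambda\}$ lying over $2\theta$. For a dyadic arc $\rho$ of length $s$, tile space by $s^2\times s\times1$ boxes $U$ in the coordinates of $\rho$. These boxes are called *envelopes*. Let $Y_U$ be the mean of $\sum_{\theta\subset\rho}|g_\theta|^2$ over $U$.

**Theorem B** ([GM, Theorem 2]). *There is $C=C(\eta)$ with the following property. Let $\tau$ be a dyadic arc of length $\ell$, and let $\alpha>0$. Call a dyadic length $s\le\ell$ active if $C\lambda^\eta Y_U\ge(\alpha s/\ell)^2$ for some envelope of an arc of length $s$. Then*
$$\alpha^4\,\Big|\Big\{\Big|\sum_{\theta\subset\tau}g_\theta\Big|>\alpha\Big\}\Big|\le C\lambda^\eta\sum_{s\text{ active}}\ \sum_{\rho\subset\tau,\,|\rho|=s}\ \sum_U|U|\,Y_U^2 .$$

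This is the cited statement after a dilation and three routine changes.

- There the spectra are disjoint. We split our pieces into boundedly many separated families.
- There the means use weights adapted to $U$. Such a mean is bounded by a constant times a convex combination of the $Y_U$.
- There $s$ runs up to $1$, and $\alpha$ is divided by the number of arcs carrying spectrum. This number is $O(\ell/s)$ for $s\le\ell$ and $O(1)$ beyond. For $s>\ell$ the means are controlled by averages of those for $s=\ell$, so Jensen's inequality absorbs these terms.

We use Theorem A in the following weighted form.

**Lemma 1.** *Let $\nu$ be a measure on the unit square with mass at most $1$ in each cell of the $W\times W$ grid. Let $w\le c/W$ and $k\ge C\max(1,w^{1-\eta}W^2)$, with $c$ small and $C$ large. The lines whose $w$-neighbourhood has mass at least $k$ form a set of invariant measure $O(w^{2-\eta}W^4k^{-3})$.*

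*Proof.* Independently in each cell, choose at most one point with law $\nu$ restricted to that cell. By Chebyshev's inequality, a neighbourhood of mass at least $k$ receives at least $k/2$ points with probability at least $1/2$. By Fubini, it suffices to bound the measure of lines with $k/2$ chosen points nearby. Add a point to each empty cell.

By symmetry, consider only lines $y_2=ay_1+b$ with $|a|\le1$. The lines passing within $w$ of a point lie in a tube of width $O(w)$ in the $(a,b)$-plane. After a fixed rescaling, these $W^2$ tubes satisfy the hypotheses of Theorem A. ∎

The next lemma says that large values of the $f_\tau$ are rare. Let $H(\tau,h)$ be the number of $u\in\Gamma_\tau$ with $|u|\le3+1/\eta$ and $|f_\tau(u)|\ge h/4$.

**Lemma 2.** *If $h\ge\ell\varepsilon/K^2$, then*
$$\sum_{|\tau|=\ell}H(\tau,h)\lessapprox\varepsilon^2\ell^3h^{-4}.$$

*Proof.* Take a Schwartz function $\psi$ with spectrum in the unit ball and $|\psi|\ge1$ on $|u|\le3+1/\eta$. Put $g_\theta=\psi f_\theta$ and $g_\tau=\psi f_\tau$. We first show that
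$$\sum_{|\tau|=\ell}|\{|g_\tau|>\alpha\}|\lessapprox\varepsilon^2\lambda^{-3}\alpha^{-4}\qquad(\alpha\ge\ell\varepsilon/K^3).\tag{5}$$
Write $q=\lambda/N$, so that $1\le q\le2K^2N^{1/2}$. Envelopes missing the ball $|u|\le K$ contribute negligibly. We omit negligible errors below.

*Step 1: reduction to the plane.* Fix an arc $\rho$ of length $s$ and midpoint $\omega$. Let $m_\rho$ be obtained from $\mu$ by a smooth Fourier cutoff to a sector over $4\rho$ with $|\xi|\asymp\lambda$. We take the cutoff equal to one on the spectra of all $f_\theta(\cdot,r)$ with $\theta\subset\rho$. Integration by parts gives $|m_\rho|=O(v_\rho)$, where
$$v_\rho(y)=\lambda^2s\,\mu(y+G_\rho),\qquad G_\rho=\{|y\cdot\omega|\le K/\lambda,\ |y\cdot\omega^\perp|\le K/(\lambda s)\}.$$
By (1),
$$v_\rho\lessapprox q+q^2s.\tag{6}$$

The function $f_\theta(\cdot,r)$ is the convolution of $m_\rho$ with a kernel whose Fourier transform is $O(\lambda^{-3/2})$. On the support of $\chi_\theta$, the phase $|\xi|-\xi\cdot\omega_\theta$ has bounded derivatives at the scale $\lambda\times\lambda^{1/2}$. So for $|r|\le2K$ the kernel is negligible outside a $K^2\lambda^{-1}\times K^2\lambda^{-1/2}$ rectangle about $-r\omega_\theta$.

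Consequently, on an envelope $U$, all $f_\theta$ with $\theta\subset\rho$ depend only on $m_\rho$ restricted to one $K^3s^2\times K^3s$ rectangle $R$. Its centre is given by the first two coordinates of the centre of $U$. Plancherel's theorem for each $r$ gives
$$Y_U\lessapprox\lambda^{-3}X_R,\qquad X_R=\frac1{|R|}\int_R|m_\rho|^2.$$

For fixed $\rho$, these rectangles cover each point of the torus $\lessapprox1$ times. Since $s\gtrsim\lambda^{-1/2}$, we have $R+G_\rho\subset2R$. Therefore
$$\frac1{|R|}\int_Rv_\rho\lessapprox d_R:=\frac{\mu(2R)}{|R|}.\tag{7}$$

*Step 2: long arcs are inactive.* Suppose $s\ge K^A/q$, where $A$ is a large absolute constant. Then $s^2\ge1/N$, so $d_R\lessapprox1$ by (1). Now (6) and (7) give
$$Y_U\lessapprox\lambda^{-3}q^2s=\varepsilon^2s/q\le K^{-A}\varepsilon^2s^2.$$
Since $(\alpha s/\ell)^2\ge K^{-6}\varepsilon^2s^2$, this length is inactive.

*Step 3: short arcs.* Suppose $s<K^A/q$, so that $v_\rho\lessapprox q$. As $\lambda^{-6}q^3=\varepsilon^2\lambda^{-3}$, Theorem B reduces (5) to
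$$\sum_\rho\sum_R|R|X_R^2\lessapprox q^3.\tag{8}$$
Take another large absolute constant $A'$, and split the integral defining $X_R$ into three parts.

(a) Consider $v_\rho\le K^{A'}$. By Cauchy–Schwarz and Parseval, this part contributes
$$\lessapprox\sum_\rho\int_{[0,1]^2}|m_\rho|^2\lessapprox\int_{[0,1]^2}(\mu*\varphi_{C\lambda})^2\lessapprox q^2.$$
The last step uses $\mu*\varphi_{C\lambda}\lessapprox q^2$, which follows from (1).

(b) Consider $K^{A'}<v_\rho\le K^{A'}q^2s$. By (7), this part of $X_R$ is $\lessapprox q^2s\,d_R$. Two points at distance $\varrho$ lie together in $\lessapprox\min(1/s,s/\varrho)$ of the rectangles $2R$, over all $\rho$. They lie together in none unless $\varrho\lessapprox s$. Integrating with (1) gives
$$\sum_\rho\sum_R\mu(2R)^2\lessapprox N^{-2}s^{-1}+s^2.$$
So this part contributes
$$\lessapprox q^4s^{-1}(N^{-2}s^{-1}+s^2)\lessapprox q^5/N+q^4s\lessapprox q^3.$$

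(c) It remains to treat values $v_\rho\ge V$ with $V\ge K^{A'}\max(1,q^2s)$. Put $L=10K/(\lambda s)$. By (6), no such values occur unless $q\ge K^{10}$ and $LN\ge1$.

Cover the torus by $O(L^{-2})$ squares of side $L$, so that each translate of $G_\rho$ lies in one of them. Rescale a square to unit size and multiply $\mu$ by $cN^2/K$. Apply Lemma 1 with
$$W=\lceil LN\rceil\asymp\frac K{qs},\qquad w=s,\qquad k=\frac{cV}{Kq^2s}.$$
Its hypotheses follow from the lower bounds on $q$ and $V$. The exceptional lines have measure $\lessapprox sq^2V^{-3}$.

If $v_\rho(y)\ge V$, every line through $y$ at angle at most $s$ from $\omega^\perp$ is exceptional. Integrating over points and directions, and summing over the squares, gives
$$\sum_\rho|\{y\in[0,1]^2:v_\rho(y)\ge V\}|\lessapprox q^2V^{-3}.$$
By Cauchy–Schwarz, this part of (8) is controlled by the integrals of $v_\rho^4$ over the range in question. Summing over dyadic $V\lessapprox q$ bounds it by $\lessapprox q^3$. This proves (8) and (5).

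*Step 4: counting lattice points.* The spectrum of $g_\tau$ lies in a box of sides $O(\lambda),O(\lambda\ell),O(\lambda\ell^2)$. Hence $|g_\tau|\le|g_\tau|*\Phi$ for a weight $\Phi\ge0$ satisfying
$$\int\Phi=O(1),\qquad \sum_{u\in\Gamma_\tau}\Phi(u-\cdot)\lessapprox\lambda^3\ell^3.$$
If $|g_\tau(u)|\ge h/4$, the values of $|g_\tau|$ above $ch$ contribute at least $h/8$ to the convolution at $u$. Therefore
$$h\,H(\tau,h)\lessapprox\lambda^3\ell^3\int_{|g_\tau|>ch}|g_\tau|.$$
Summing over $\tau$ and integrating (5) in $\alpha$ proves the lemma. ∎

### 2.2 The Algorithm

Arrange dyadic arcs in a tree whose root is the whole circle and whose leaves are the arcs $\theta$. The root has at most $K$ children, and every other internal node has $K$. The depth is at most $1+1/\eta$.

For a node $\tau$ of depth $j$, the procedure $\mathrm{Table}(\tau,h)$ returns an array $T$ on $\Gamma_\tau\cap\{|u|\le1+j\}$. Only nonzero entries are stored. It aims to satisfy
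$$|T-f_\tau|\le h,\qquad T(u)\ne0\ \Longrightarrow\ |f_\tau(u)|\ge h/4.\tag{9}$$

**Algorithm 1: $\mathrm{Table}(\tau,h)$**

1. If $\tau$ is a leaf, let $S$ be the precomputed array of values of $f_\tau$, and go to step 5.
2. Let $B$ be the number of children. Let $I$ be the least integer with $2^I\ge8C_1B$, and put $h_i=2^{-i}h$.
3. For $1\le i\le I$, draw $M_i=\lceil B^24^{-i}\log^4N\rceil$ independent uniform children $\tau_{i,k}$.
4. Write $g_{\tau',i}$ for the interpolant of $\mathrm{Table}(\tau',h_i)$. Compute it once if it occurs below, and otherwise not at all. On $\Gamma_\tau$, form
$$S=\sum_{\tau'}g_{\tau',0}+\sum_{i=1}^I\frac B{M_i}\sum_{k=1}^{M_i}\big(g_{\tau_{i,k},i}-g_{\tau_{i,k},i-1}\big).$$
5. Return the entries of $S$ of modulus at least $h/2$.

Thus accurate tables, which are expensive, are requested from only a few children.

**Algorithm 2: Sparse Wave**

1. In each chart, compute $\hat\mu(\xi)$ for $|\xi|\le\Lambda$.
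2. Tabulate $F_0$ on a dyadic grid of mesh $\asymp(KN)^{-1}$, and interpolate.
3. For each wave in (3), precompute the leaves, run $\mathrm{Table}(\text{root},\varepsilon/K)$, and interpolate.
4. Insert these approximations in (3), and maximize the resulting approximation of $|F-\mathcal A|$ over $\Omega$.

### 2.3 Time complexity

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every $\eta>0$. Given $0<\varepsilon<1/2$, $\kappa\ge1$, and a set $P$ that is $\kappa$-spread at scale $\varepsilon^{4/3}$, a randomized algorithm runs in time*
$$O_\eta\big(\kappa^C\varepsilon^{-\eta}(t+\varepsilon^{-2})\big).$$
*With probability at least $2/3$, it returns a cap whose Discrepancy is at least $\operatorname{Dis}(P)-\varepsilon$.*

The Discrepancy of the returned cap can be evaluated in time $O(t)$. Repeating the algorithm and keeping the best cap reduces the failure probability.

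*Proof.* If $N$ is bounded or $K>N^{1/100}$, then $1/\varepsilon=O(\kappa^C)$. In that case run the exact algorithm on a random sample of size $O(\varepsilon^{-2})$. Otherwise use Algorithm 2. It suffices to bound its time by $\lessapprox t+\varepsilon^{-2}$ and then decrease $\eta$.

*Correctness.* For the analysis, imagine that all possible recursive calls are evaluated in advance. There are polynomially many. Condition on the tables of the children of $\tau$, and suppose that they satisfy (9).

The expectation of $S$ telescopes to $\sum_{\tau'}g_{\tau',I}$. By (I), this is within $h/8$ of $f_\tau$. Each difference at level $i$ has modulus at most $3C_1h_i$. By Hoeffding's inequality, the error at that level and at a given lattice point exceeds $h/(8I)$ with probability at most
$$4\exp\big(-cM_i4^i/(BI)^2\big)\le\exp(-c'\log^2N).$$
A union bound gives $|S-f_\tau|\le h/4$ throughout, and this implies (9).

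So with probability $1-o(1)$ all calls succeed. Algorithm 2 then approximates $F$ within $O(\varepsilon K^{-1}\log N)$, and (2) yields the required cap.

*Precomputation.* The nonuniform fast Fourier transform [DR] computes the coefficients $\hat\mu(\xi)$ in time $\lessapprox t+\Lambda^2$. One Fourier transform for each radius tabulates $F_0$ in time $\lessapprox N^3=\varepsilon^{-2}$.

A leaf has $O(\lambda^{3/2})$ frequencies. Its lattice has $O(K)$ radii and $\lessapprox\lambda^{3/2}$ points for each radius. So the nonuniform transform handles all leaves in time $\lessapprox\lambda^2\lessapprox\varepsilon^{-2}$. Scanning them in step 5 of Algorithm 1 obeys the same bound.

*Recursion.* A cell of a child lattice lies in a box containing $O(K^6)$ points of the parent lattice. We can therefore form $S$ by visiting only points near nonzero entries of the children. When (9) holds, we charge each call $(\tau,h)$ a cost $\lessapprox1+H(\tau,h)$.

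A given child is called with threshold $h_i$ with probability $O(B4^{-i}\log^4N)$. Multiply these bounds along the path from the root. A possible call $(\tau,h)$ with $|\tau|=\ell$ is executed with probability
$$\lessapprox\ell^{-1}(h/\varepsilon)^2.$$
Each node has only $(\log N)^{O(1)}$ possible calls, and each has $h\ge\ell\varepsilon/K^2$. By Lemma 2, the expected sum of the charges $H(\tau,h)$, for given $\ell$ and $h$, is
$$\lessapprox\ell^{-1}(h/\varepsilon)^2\cdot\varepsilon^2\ell^3h^{-4}=\ell^2h^{-2}\lessapprox\varepsilon^{-2}.$$
The remaining charges total $\lessapprox\lambda^{1/2}$. We stop the computation at a sufficiently large constant multiple of this bound. Markov's inequality gives the stated success probability.

*Maximization.* By (9) and Lemma 2, each root interpolant is nonzero on only $\lessapprox\varepsilon^{-2}$ dyadic cubes. Build the smallest octree containing all these cubes and the cubes of the grid for $F_0$. It has $\lessapprox\varepsilon^{-2}$ leaves.

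On each leaf, every interpolant is a single polynomial, possibly zero. Our approximation of $F-\mathcal A$ is thus a semialgebraic function of bounded degree there. Its largest modulus, and a point nearly attaining it, can be found within $\varepsilon/K$ in polylogarithmic time [BPR]. ∎

**Corollary 1.** *Let $P$ be $\kappa$-spread, let $D=\operatorname{Dis}(P)$, and let $0<\gamma<1$. With probability at least $2/3$, one can find $D$ within a factor $1+\gamma$ in time*
$$O_\eta\big((\kappa/\gamma)^Ct^\eta(t+D^{-2})\big).$$
*For fixed $\gamma$ and $\kappa=t^{o(1)}$, this is $O(t^{3/2+2\eta})$. It is $O(t^{1+2\eta})$ if also $D\ge ct^{-1/2}$.*

*Proof.* Apply Theorem 1, with repetitions, for $\varepsilon=\frac14,\frac18,\dots$. Stop when the cap found has Discrepancy at least $\varepsilon/\gamma$. Its Discrepancy is then within a factor $1+\gamma$ of $D$.

We stop no later than the first $\varepsilon\le\gamma D/2$. By Beck's bound, $P$ is $O(\kappa\gamma^{-4/3})$-spread at every scale used. ∎

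## 3. A matching lower bound

Randomized SETH [IP] asserts that there is no $\gamma>0$ for which $k$-SAT on $v$ variables has a randomized $O(2^{(1-\gamma)v})$ algorithm for every $k$. We reduce from Max-$k$-SAT, which is at least as hard.

### 3.1 A pattern problem

Put $L_p(a,b,c)=a+bp+cp^2$ and $L_\infty(a,b,c)=c$. A *pattern* is a finite family of sets $A_p\subset\{0,\dots,M\}$. It is *solvable* if some integers $a,b,c$ satisfy $L_p(a,b,c)\in A_p$ for all $p$.

**Lemma 3.** *For every $k$ and $\delta>0$ there is a finite set $\mathcal J$, consisting of nonnegative integers and $\infty$ and containing $0,1,\infty$, with the following property. Given a $k$-CNF formula on $v$ variables and a target, one can construct $v^{O(1)}$ patterns indexed by $\mathcal J$, with $M=O(2^{(1+\delta)v/3})$, in time $Mv^{O(1)}$. Some assignment satisfies at least the target number of clauses if and only if one of the patterns is solvable.*

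*Proof.* Fix a small $\delta_0>0$. For a large prime $R$, there is a set $Z\subset\mathbb Z/R$ of size at most $2\delta_0R$ with this property: for any $i_1,\dots,i_k$, some $j$ puts all the residues $i_l\pm j$ and $i_l\pm2j$ in $Z$.

Indeed, choose each residue independently with probability $\delta_0$. For a fixed tuple, one can greedily select $R/(17k^2)$ values of $j$ that involve disjoint sets of residues. The tuple therefore fails with probability exponentially small in $R$, and there are only $R^k$ tuples.

Let $Q$ be a large power of two. Call a base-$Q$ digit in position $i$ *legal* if it is less than $Q/8$, and is zero whenever $i\ge s$ or $i\bmod R\in Z$. A number is legal if all its digits are. Choose $s$ just large enough that three legal numbers $a,b,c$ can store the $v$ variables in their digits. For suitable $\delta_0$ and $Q$, the number $M=Q^{s+2R}$ has the required size.

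Take $\mathcal J=\{0,\infty\}\cup\{Q^j:0\le j<R\}$. For legal $a,b,c$ and $p=Q^j$, the $i$th digit of $L_p$ is
$$a_i+b_{i-j}+c_{i-2j}.\tag{10}$$
Say that $p$ *reads* a digit of $a$, $b$ or $c$ if the other two terms added to it in (10) have positions in $Z$ modulo $R$. By the choice of $Z$, any $k$ digits are read by a single $p$. Assign each clause to a $p$ that reads all its variables.

Enumerate the possible numbers of satisfied clauses assigned to each $p$, with total at least the target. For each choice, let $A_0=A_\infty$ be the legal numbers. For $p=Q^j$, let $A_p$ consist of the numbers below $M$ such that:

- all digits are less than $3Q/8$;
- every digit of $b$ read by $p$ is legal;
- the assigned clauses give the prescribed count.

An assignment meeting the target solves one of these patterns.

Conversely, take a solution. Then $a$ and $c$ are legal, and $b=L_1-a-c$ has an expansion with digits in $(-Q/4,3Q/8)$. The numbers (10) differ from the true digits of $L_p$ by less than $Q$, and both sequences represent $L_p$. They must agree, since the lowest nonzero difference would be divisible by $Q$.

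Every digit of $b$ is read by some $p$, and this reading uses only the legality of $a$ and $c$. Hence $b$ is legal too. All the clause counts therefore come from one assignment. ∎

### 3.2 Hard point sets

**Theorem 2.** *Let $1/2<\beta\le3/4$ and $\gamma>0$. Suppose a randomized algorithm approximates $\operatorname{Dis}(P)$ within $t^{-\beta}$, for all $(\log t)$-spread sets, in time $O(t^{2\beta-\gamma})$. Then there is $\gamma'>0$ such that Max-$k$-SAT has a randomized $O_k(2^{(1-\gamma')v})$ algorithm for every $k$. In particular, randomized SETH is false.*

*Proof.* We may assume $\gamma<2\beta-1$. Take a pattern from Lemma 3 with $\delta=\gamma/4$, and put $J=|\mathcal J|$. Constants may depend on $\mathcal J$. Let $W$ be a large constant and put $\lambda=W^2M$. We work in one stereographic chart, in which the equator is $|y|=1$.

*Discs as triples.* Define
$$\omega_p=\frac{(1-p^2,\,2p)}{1+p^2},\quad w_p=1+p^2,\qquad\omega_\infty=(-1,0),\quad w_\infty=1.$$
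For a disc $B(x,r)$, put $z_p=\omega_p\cdot x+r-1$. Then
$$w_pz_p=L_p(r-1+x_1,\ 2x_2,\ r-1-x_1).$$
Let $S_p=(W/w_p)A_p$.

If the pattern is solvable, some disc with $|x|+|r-1|=O(1/W)$ has $\lambda z_p\in S_p$ for all $p$.

If it is not solvable, every disc has some $\lambda z_p$ at distance at least $\sqrt W$ from $S_p$. Otherwise a real triple would have every $L_p$ within $O(W^{-1/2})$ of $A_p$. The forms $L_0,L_1,L_\infty$ would force this triple to be within $O(W^{-1/2})$ of an integer triple, and that triple would be a solution.

*A plateau.* Put $\zeta=W^{-1/2}$. Let $\nu_0$ equal $\sigma/4$ on $|y|<1-\zeta$, equal $-\sigma/4$ on $|y|>1/(1-\zeta)$, and vanish elsewhere. Its total mass is zero.

The maximum $D_0$ of $\nu_0(C)$ is attained by the caps that contain the first region and miss the second. By compactness, a cap with $\nu_0(C)$ sufficiently close to $D_0$ is a disc with $|x|+|r-1|=O(\zeta)$.

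*Stripes.* Let $h$ take the values $1,-3,3,-1$ on four consecutive unit intervals and vanish elsewhere. Its moments of orders $0,1,2$ vanish. Hence
$$G(z)=\int_0^\infty h(z-d)\sqrt d\,\mathrm dd$$
is continuous and $O((1+|z|)^{-5/2})$. It is positive somewhere. Translate and rescale $h$ so that $\max G=G(0)=1$.

Let $\nu_1$ have planar density
$$c_1\sum_{p\in\mathcal J}\mathbf 1_{\{|y\cdot\omega_p^\perp|\le2\}}\sum_{s\in S_p}h\big(\lambda(y\cdot\omega_p-1)-s\big).$$
It has total mass zero and is supported in $1/2\le|y|\le3$. Choose $c_1>0$ so that $|\nu_1|\le\sigma/4$. Then $\nu=\sigma+\nu_0+\nu_1$ is a probability measure with $\sigma/2\le\nu\le3\sigma/2$.

For every cap, $\nu_1(C)=O(1/\lambda)$. Indeed, the stripes have mean zero and width $O(1/\lambda)$, while the lengths of their sections by $C$ have bounded total variation.

For a disc with $|x|+|r-1|=O(\zeta)$ we can be more precise. The chord perpendicular to $\omega_p$ at depth $d$ has length $2\sqrt{2rd-d^2}$, and only depths $d=O(\zeta)$ meet the stripes. This length differs from $2\sqrt{2rd}$ by a function that is $O(d^{3/2})$ and has third derivative $O(d^{-3/2})$.

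By the vanishing moments, that difference contributes $O(\lambda^{-5/2}(1+|\lambda z_p-s|)^{-3/2})$ for the stripe $s$. Summing, with $c_2=2\sqrt2\,c_1$,
$$\nu_1(B(x,r))=c_2\lambda^{-3/2}\Big(\sqrt r\sum_p\sum_{s\in S_p}G(\lambda z_p-s)+O(1/\lambda)\Big).$$

Up to errors tending to zero as $W\to\infty$, each inner sum is at most $1$, equals $1$ on $S_p$, and vanishes at distance at least $\sqrt W$ from $S_p$. Fix $W$ large and then let $\lambda$ be large. We obtain
$$\sup_C(\nu-\sigma)(C)\ \begin{cases}\ge D_0+c_2\lambda^{-3/2}(J-\frac14)&\text{if the pattern is solvable,}\\[2pt]\le D_0+c_2\lambda^{-3/2}(J-\frac34)&\text{otherwise.}\end{cases}\tag{11}$$
By taking complements, this supremum equals $\sup_C|(\nu-\sigma)(C)|$.

*Points.* Put $t=\lceil(\lambda^{3/2}\log\lambda)^{1/\beta}\rceil$ and $T=\lceil\sqrt t\,\rceil$. We use jittered sampling, as in [Be]. Cut the Sphere into $T$ latitude bands of equal area. Traverse them in order, and cut them along meridians into $t$ consecutive pieces of $\nu$-mass $1/t$. Choose one point independently in each piece according to $\nu$.

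A circle meets $O(T)$ cells of the $T\times T$ grid in longitude and height, and each cell meets $O(1)$ pieces. Hoeffding's inequality and a polynomial net of caps show that, with high probability,
$$\sup_C\big||P\cap C|/t-\nu(C)\big|=O(t^{-3/4}\sqrt{\log t})=o(\lambda^{-3/2}).$$
Chernoff's inequality shows that $P$ is $(\log t)$-spread with high probability. Both conclusions survive rounding to $O(\log t)$ bits.

Since $\lambda\le T$, each grid cell meets only $O(1)$ lines or circles across which the density jumps. The masses are elementary integrals, so $P$ can be generated in time $t\log^{O(1)}t$.

Finally, $t^{-\beta}=o(\lambda^{-3/2})$, so the assumed algorithm distinguishes the two cases in (11). With repetitions, all patterns are decided in time
$$v^{O(1)}\,2^{(1+\gamma/4)(1-\gamma/(2\beta))v}=O_k(2^{(1-\gamma/3)v}).\qquad∎$$

**Remark 1.** These sets have Discrepancy bounded away from zero. Theorem 2 therefore concerns additive error, and it does not show that Corollary 1 is optimal.

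## 4. An application

### 4.1 Polar Coordinates

The set $P_n$ consists of the two poles and $n-1$ orbits at colatitudes $\vartheta_j=\pi j/n$. The $j$th orbit carries
$$n_j=\lfloor\tfrac12+\sqrt3\,n\sin\vartheta_j\rfloor$$
equally spaced points, as in the proof of [BKL, Theorem 2]. We allow each orbit to be rotated arbitrarily, which includes Twisted Polar Coordinates.

These sets are $O(1)$-spread and have Discrepancy at least $ct^{-1/2}$, so Corollary 1 runs in almost linear time on them. For large $n$, a direct argument locates the worst cap exactly.

**Theorem 3.** *There is $n_0$ such that, for $n\ge n_0$ and all rotations of the orbits,*
$$\operatorname{Dis}(P_n)=\operatorname{Dis}_{(0,0,1)}(P_n).$$
*Moreover, $\sqrt t\,\operatorname{Dis}(P_n)\to(\sqrt3\,\pi/8)^{1/2}$ as $n\to\infty$.*

*Proof.* Write $\{x\}$ for the fractional part and $\|x\|$ for the distance to the nearest integer. For a closed cap, put $E(C)=|P_n\cap C|-t\sigma(C)$. By taking complements, $t\operatorname{Dis}(P_n)=\sup E$. Let $G(\vartheta)$ be the value of $E$ on the northern cap of radius $\vartheta$.

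*Polar caps.* On a block of boundedly many indices near colatitude $\vartheta$,
$$\tfrac12+\sqrt3\,n\sin\vartheta_{j+i}=y_0+i\beta+o(1),\qquad\beta=\sqrt3\,\pi\cos\vartheta.\tag{12}$$
The number $\beta$ is irrational for almost every $\vartheta$. Let $n$ tend to infinity, and then the block length. Equidistribution and dominated convergence show that all partial sums of $n_j-\sqrt3\,n\sin\vartheta_j$ are $o(n)$.

Summing the sines now gives $t=2\sqrt3\,n^2/\pi+o(n)$ and, uniformly in $\vartheta$,
$$G(\vartheta)=\sqrt3\,n\sin\vartheta\,\big(\tfrac12-\{n\vartheta/\pi\}\big)+o(n).\tag{13}$$
Thus $\max G=(\sqrt3/2+o(1))n$. It remains to show that $E(C)\le\max G$ for large $n$.

Suppose this fails along a sequence. By reflection, we may assume that the offending caps have centres at colatitude $\alpha\le\pi/2$. Pass to a subsequence on which $\alpha$ and the radius $\rho$ converge.

Let $\phi(\vartheta)$ be the fraction of the parallel at $\vartheta$ that lies in $C$. Where $0<\phi<1$,
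$$\cos\pi\phi=\frac{\cos\rho-\cos\alpha\cos\vartheta}{\sin\alpha\sin\vartheta}.\tag{14}$$
In particular, $\phi$ has total variation at most $2$. Put $L_j=n_j\phi(\vartheta_j)$. Summation by parts gives
$$E(C)=-\int G\,\mathrm d\phi+\sum_je_j+O(1),\tag{15}$$
where $e_j$ is the number of points of orbit $j$ in $C$, minus $L_j$. We have $e_j=0$ unless the boundary meets the orbit, and always $e_j\le1-\{L_j\}$.

*Case 1: $\alpha\to0$.* The boundary meets $o(n)$ orbits. By (13) and (15), $\rho$ stays away from $0$ and $\pi$. So the boundary is a graph over the longitude $\theta$, and
$$\vartheta(\theta)=\rho+\alpha(\cos\theta+o(1)),$$
where the $o(1)$ holds in $C^1$.

Up to $o(n)$, $E(C)$ is the mean of $G(\vartheta(\theta))$. Since $E(C)>\max G$, (13) forces $\{n\vartheta(\theta)/\pi\}\to0$ in measure. This is possible only if $n\alpha\to0$.

Hence there is $j$ with $\vartheta_j\le\vartheta(\theta)\le\vartheta_j+o(1/n)$ for most $\theta$. It follows that $\rho\ge\vartheta_j$ and $\rho+\alpha<\vartheta_{j+1}$. So $C$ has at least the area of the northern cap of radius $\vartheta_j$, and no more points. Thus $E(C)\le G(\vartheta_j)$, a contradiction.

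*Case 2: $\alpha$ has a positive limit.* The integral in (15) is $o(n)$. Near the ends of the range where $0<\phi<1$, the measure $\sin\vartheta\,|\mathrm d\phi|$ is bounded by arclength on $\partial C$, and so has small mass. Elsewhere $\phi$ converges smoothly, and the Riemann–Lebesgue lemma applies to (13).

From now on $\phi,\alpha,\rho$ denote the limits. Consider a block as in (12), with $\beta$ irrational and $0<\phi<1$. Taylor expansion gives
$$L_{j+i}=x_0+i\xi-\phi\,\{y_0+i\beta+o(1)\}+o(1),$$
where $\xi$ depends only on $\vartheta$.

The pairs $(x_0+i\xi,\,y_0+i\beta)$ equidistribute in a coset of a closed subgroup of the torus, uniformly in the starting point. On this coset $y$ is uniform. We claim that $\{x-\phi\{y\}\}$ has mean at least $\|\phi\|/2$ there.

- If the subgroup is the whole torus, the mean is $1/2$.
- Otherwise the coset has an equation $qx-py=\text{const}$ with $q\ge1$. If $q\ge2$, each $y$ gives $q$ equally spaced values of $x$, so the mean is at least $1/4$.
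- If $q=1$, then $x-\phi\{y\}$ is, modulo one, uniform on an interval of length $|p-\phi|\ge\|\phi\|$. The mean is then at least $\|\phi\|/2$.

The fractional part is lower semicontinuous on the circle, so this lower bound passes to the limiting block averages. By (15),
$$\limsup\frac{E(C)}n\le\frac1\pi\int_{0<\phi<1}\Big(1-\frac{\|\phi\|}2\Big)\mathrm d\vartheta.\tag{16}$$

The range of integration has length $(1-\gamma)\pi$, where
$$\gamma=\tfrac2\pi\max\big(|\rho-\tfrac\pi2|,\ \tfrac\pi2-\alpha\big).$$
If $\gamma\ge0.135$, the right side of (16) is at most $0.865$.

Otherwise $|\cos\rho|+\cos\alpha\le\pi\gamma$ and $\sin\alpha>0.97$. For $\pi/6\le\vartheta\le5\pi/6$, (14) gives $|\cos\pi\phi|\le6.5\gamma$, and hence $\|\phi\|\ge\frac12-3.25\gamma$. The right side of (16) is then at most
$$1-\gamma-\tfrac13\big(\tfrac12-3.25\gamma\big)<0.85.$$
Both bounds are below $\sqrt3/2$, a contradiction. The limit in the theorem follows from the values of $t$ and $\max G$. ∎

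## 5. Conclusion

For $t^{o(1)}$-spread sets and $1/2<\beta\le3/4$, approximating the cap Discrepancy within $t^{-\beta}$ has time exponent at most $2\beta$. Under randomized SETH the exponent is exactly $2\beta$.

Three questions remain. We have not proved the same running time for arbitrarily clustered sets. We do not know whether $3/2$ is the best exponent for fixed relative error. Finally, our proof gives no value of $n_0$, so finitely many values of $n$ remain open in the North Pole conjecture.
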